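# An Elementary Proof of Square-Root Regret for Online Bid Optimisation in Budget-Limited Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an advertiser who spends a fixed budget on $T$ second-price auctions while learning the market price distribution from censored observations. The main result of Tran-Thanh *et al.* [12] states that two bidding rules, Greedy Product-Limit (GPL) and LuekerLearn, have $O(\sqrt T)$ regret when combined with Zeng's estimator. We show that this statement needs a correction: with Zeng's estimator and its Gaussian kernel, both rules have linear regret on an instance with three prices. We then prove the claimed bound for the same two rules, with a product-limit estimate that is mixed with their uniform initial estimate. The bound holds for every budget and every tie-breaking rule, in expectation and with high probability, even against a bidder who knows all prices in advance. The proof uses only Hoeffding's inequality and an argument in which one bidder copies another.

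## 1 Introduction

An advertiser in sponsored search buys clicks one auction at a time, and money spent now is unavailable for cheaper clicks later. In the stochastic model of Amin *et al.* [2], market prices are independent draws from an unknown distribution. The difficulty is that the advertiser sees a price only when she wins, so her bids determine what she can learn.

Two rules for this problem were proposed in [2]. GPL bids optimally for the current estimate of the distribution, while LuekerLearn spreads the remaining budget evenly over the remaining auctions. Theorems 4 and 5 of Tran-Thanh *et al.* [12] state that both have $O(\sqrt T)$ regret with high probability, with a constant that depends only on the distribution. The route described there uses a functional central limit theorem for an estimator of Zeng [14] and, for LuekerLearn, Lueker's analysis of the online knapsack problem [10].

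These theorems cannot be proved as printed, because a single unlucky observation can stop both algorithms from learning. We therefore change the estimator. The model, the bidding rules, the rate and the dependence of the constant all stay as in [12]. Our contributions are the following:

- We give a self-contained proof of the $O(\sqrt T)$ bound for both rules (Theorem 2). It shows that, outside the first and last $\lceil\sqrt T\rceil$ auctions, neither rule ever pays more for one auction than the price of another that it loses.
- We show that a change is needed. The printed statements fail for Zeng's estimator with any positive kernel, whatever the covariates and however ties are broken (Proposition 6).

We do not need the $O(1/\sqrt t)$ estimation rate of [12, Theorem 3], which fails on the same instance. We do not treat the separate $O(T^{2/3})$ bound for $\varepsilon$-First.

Section 2 discusses earlier work. Sections 3 and 4 describe the model and the algorithms. Section 5 proves the regret bound, Section 6 gives the counterexample, and Section 7 concludes.

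## 2 Related Work

The closest papers are [2] and [12], whose model and bidding rules we use. Good regret bounds are known for other algorithms. Bandits with knapsacks admit $\tilde O(\sqrt T)$ regret [1, 4], and logarithmic regret under a nondegeneracy condition [5]. Vera *et al.* [13] obtain constant regret for online knapsack problems by re-solving a relaxation. These results do not cover GPL, which solves an exact dynamic program for an estimate that keeps changing.

Our analysis borrows from Arlotto and Gurvich [3]. For the multi-secretary problem with a known distribution, they compare the remaining budget per step with thresholds placed away from the jumps of the distribution, and benchmark against the offline sort. They design a policy to have such thresholds, whereas we must show that two given rules have them. We do so by letting one policy imitate another, a standard device in dynamic programming.

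The ingredients of our estimator are also known. The Kaplan–Meier estimator [9] has been analysed under adaptive censoring by Huh *et al.* [8] and by Ganchev *et al.* [6], who modify it so that a greedy rule explores. Underestimating costs is the optimism principle used in [1], and an initial exploration phase is the idea behind $\varepsilon$-First [12]. Finally, our counterexample is a case of the familiar failure of greedy learning after an unlucky start (see, e.g., [11]).

## 3 Model Description

The market prices $x_1,\dots,x_T$ are i.i.d. positive integers with an unknown distribution $p$ of finite support $\mathcal S$. Put
$$C=\max\mathcal S,\qquad \mu=\min_{\sigma\in\mathcal S}p(\sigma).$$
The agent starts with an integer budget $B_1=B$. In auction $t$ she places an integer bid $b_t\le B_t$. If $b_t\ge x_t$, she wins, observes $x_t$, and is left with $B_{t+1}=B_t-x_t$. Otherwise she learns only that she lost, and $B_{t+1}=B_t$. We write $n_t=T-t+1$ for the number of auctions that remain.

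Let $W$ be her number of wins, and let $G^*$ be the best expected number of wins for an agent who knows $p$. The regret is $R=G^*-\mathbb EW$. Let $\mathrm{OPT}$ be the largest number of auctions whose realised prices sum to at most $B$. No agent wins more than $\mathrm{OPT}$ auctions, so
$$R\le\mathbb E[\mathrm{OPT}-W].$$

The expected payment for a bid $b$ is $m(b)=\sum_{\sigma\le b}\sigma p(\sigma)$. We write $\hat m_t(b)$ for the same sum with the agent's current estimate $\hat p_t$ in place of $p$.

## 4 Algorithms

We describe the two bidding rules first, and then the estimate that they use.

### 4.1 The GPL Algorithm

In auction $t$, GPL sets $q=\hat p_t$ and solves the Bellman equations $V_0=0$ and
$$V_{n+1}(y)=V_n(y)+\max_{0\le b\le y}\sum_{\sigma=1}^b q(\sigma)\Delta_n(y,\sigma),\qquad \Delta_n(y,\sigma)=1+V_n(y-\sigma)-V_n(y).$$
It bids any maximiser for $n=T-t$ and $y=B_t$.

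More money never hurts, so $\Delta_n(y,\sigma)$ is nonincreasing in $\sigma$. Hence, for $j\le B_t$ with $q(j)>0$,
$$\Delta_{T-t}(B_t,j)>0\ \Rightarrow\ b_t\ge j,\qquad\qquad \Delta_{T-t}(B_t,j)<0\ \Rightarrow\ b_t<j. \tag{1}$$
For the same reason, the maximum equals $\sum_{\sigma\le y}q(\sigma)\max\{\Delta_n(y,\sigma),0\}$. Thus $V_n(y)$ is also the best expected number of purchases for a *buyer* with budget $y$, who sees each of $n$ prices drawn from $q$ before deciding whether to pay it.

The next lemma is all that the regret bound requires of GPL. It rests on one observation: if every price has probability at least $\gamma$, then a spare unit of money at the last step is worth at least $\gamma$.

**Lemma 1.** *Let $n=T-t\ge1$ and $y=B_t$, and suppose that $q(\sigma)\ge\gamma>0$ for $1\le\sigma\le B$. For i.i.d. prices $z_1,\dots,z_n$ drawn from $q$, put*
$$S_k(i)=\sum_{k<r<n}z_r\,I\{z_r\le i\}.$$

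*(a) If $n\,\mathbb P(S_0(j)\ge y-j)<\gamma$, then GPL bids at least $j$.*

*(b) Let $j\ge2$ and $0\le k<n$. GPL bids less than $j$ if*
$$\alpha:=\mathbb P\big(k(j-1)+S_k(j-1)\le y\big)\le\frac\gamma4\quad\text{and}\quad \beta:=\mathbb P\big(S_k(j)\le y\big)<\frac{\gamma^{k+1}}2.$$

*Proof.* In each part, a second buyer follows an optimal buyer $A$ in steps $1,\dots,n-1$, with one deviation. In step $n$ she buys if she can.

(a) The hypothesis implies $y>j$. Give $A$ the budget $y$ and the second buyer $y-j$. She copies $A$, but skips the first purchase of $A$ at a price above $j$. If she cannot afford to copy, she stops.

Suppose that $S_0(j)<y-j$, an event independent of $z_n$. Then her budget is positive before the skip and exceeds that of $A$ after it, so she never stops. She reaches step $n$ either level with $A$ and with a positive budget, or one purchase behind and with more money than $A$. In both cases her expected final lead is at least $\gamma-1$. Her lead is never below $-n$, so
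$$V_n(y-j)-V_n(y)\ge\gamma-1-n\,\mathbb P(S_0(j)\ge y-j)>-1.$$
Now apply (1).

(b) We may assume $y\ge j$. Give $A$ the budget $y-j$ and the second buyer $y$, so that she can copy $A$ and keep $j$ in reserve. Let $E$ be the event $z_1=\dots=z_k=j-1$, so that $\mathbb P(E)\ge\gamma^k$. For $r<n$, call $z_r$ *eligible* if

- $z_r<j$, or
- $z_r=j$, $r>k$ and $E$ has failed.

She uses her reserve on the first eligible price that $A$ declines.

She never ends behind $A$, and if she uses the reserve she ends at least one purchase ahead. If she uses it on $E$, she also reaches step $n$ with more money than $A$, so her expected lead is at least $1+\gamma$. The reserve stays unused only if $A$ buys every eligible price, and then these prices sum to at most $y$. This has probability at most $\alpha$ given $E$, and at most $\beta$ given its complement. Therefore
$$V_n(y)-V_n(y-j)\ge\mathbb P(E)(1+\gamma)(1-\alpha)+(1-\mathbb P(E))(1-\beta)\ge1+\gamma^k(\gamma-2\alpha)-\beta>1.$$
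Again apply (1). ∎

### 4.2 The LuekerLearn Algorithm

LuekerLearn places the largest bid whose estimated payment fits the remaining budget per auction:
$$b_t=\max\{b\le B_t:\ \hat m_t(b)\le B_t/n_t\}.$$
In the last auction it bids $B_T$.

### 4.3 The Estimator

Among the auctions $s<t$, let $N_t(\sigma)$ count those with $\min\{x_s,b_s\}\ge\sigma$, and let $D_t(\sigma)$ count those won at price $\sigma$. The product-limit, or Kaplan–Meier, estimate is
$$\tilde p_t(\sigma)=h_t(\sigma)\prod_{i<\sigma}(1-h_t(i)),\qquad h_t(\sigma)=\frac{D_t(\sigma)}{N_t(\sigma)}, \tag{2}$$
where $0/0=0$ and any leftover mass is placed at $B$.

Zeng's estimator [14, Section 2] is an average of estimates of the form (2). In each of them, every past auction is counted with a weight obtained by applying a kernel to covariates. With a constant covariate, it reduces to (2).

In [2, 12], both algorithms start from the uniform distribution $u$ on $\{1,\dots,B\}$ and discard it after one auction. Our change is to retain it. With $\tau=\lceil\sqrt T\rceil$ and $\delta=T^{-1/6}$, we set
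$$\hat p_t=\begin{cases}u,& t\le\tau,\\ (1-\delta)\tilde p_t+\delta u,& t>\tau.\end{cases} \tag{3}$$
This requires knowledge of $B$ and $T$ only.

## 5 Performance Analysis

We now prove the corrected form of Theorems 4 and 5 of [12].

**Theorem 2.** *Run GPL, with any tie-breaking rule, or LuekerLearn, using the estimate (3). There is a $T_0$, depending only on $p$, such that for all $T\ge T_0$ and all $B$,*
$$\mathrm{OPT}-W\le4C\lceil\sqrt T\rceil\quad\text{with probability at least }1-1/T.$$
*Consequently, with $K=\max\{9C,\sqrt{T_0}\}$, for all $B$ and $T$ we have $R\le K\sqrt T$, and $\mathrm{OPT}-W\le K\sqrt T$ with probability at least $1-1/T$.*

The consequence follows from $\mathrm{OPT}-W\le T$. Two ranges of budgets are immediate. If $B<4C\tau$, then $\mathrm{OPT}\le B<4C\tau$. If $B>CT$, then $B_t>Cn_t$ throughout, and both rules bid at least $C$ for all $t<T$: LuekerLearn because $\hat m_t(C)\le C$, and GPL by Lemma 1(a). We therefore assume
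$$4C\tau\le B\le CT.$$

From now on $T$ is sufficiently large. This requirement, and all implied constants, depend only on $p$. Since $\delta/B\ge T^{-2}$, Lemma 1 applies with $\gamma=T^{-2}$. We also set
$$\eta=T^{-1/5},\qquad\text{so that}\quad \eta=o(\delta)\quad\text{and}\quad\eta^2\tau\ge T^{1/10}.$$
Call a probability *negligible* if it is $\exp(-\Omega(T^{1/10}))$. A sum of polynomially many such probabilities is negligible.

We use two facts from Hoeffding [7]. If $X\in[0,1]$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for every real $\lambda$. If $S$ is a sum of at most $n$ independent variables in $[0,C]$, then for $d\ge0$ and either sign,
$$\mathbb P\big(\pm(S-\mathbb ES)\ge d\big)\le e^{-2d^2/(nC^2)}. \tag{4}$$
In particular, for $n\ge\tau$, a deviation of $\eta n/2$ has negligible probability.

### 5.1 Accuracy of the Estimate

Under $u$, low prices look so rare that both rules accept them all. The first observations are therefore uncensored.

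**Lemma 3.** *Both algorithms bid at least $C$ in every auction $t\le\tau$.*

*Proof.* We have $B_t-C\ge B-C\tau\ge B/2$ and $B^2\ge16C^2T$.

For GPL, let $Z$ be the number of $r<n$ with $z_r\le C$ in Lemma 1. Then $S_0(C)\le CZ$ and $\mathbb E2^Z\le(1+C/B)^T\le e^{B/(16C)}$. By Markov's inequality,
$$\mathbb P(S_0(C)\ge B/2)\le e^{B/(16C)}\,2^{-B/(2C)}\le e^{-B/(4C)}\le e^{-\tau},$$
so Lemma 1(a) applies.

For LuekerLearn, $n_t\hat m_t(C)\le TC^2/B\le B/16\le B_t$. ∎

**Lemma 4.** *Except with negligible probability, for all $t>\tau$ and $\sigma\le C$,*
$$\hat p_t(\sigma)=(1-\delta)p(\sigma)+O(\eta),\qquad\text{and hence}\qquad \hat m_t(\sigma)=(1-\delta)m(\sigma)+O(\eta). \tag{5}$$

*Proof.* By (4), except with negligible probability, at least $\mu\tau/2$ of the first $\tau$ prices equal $C$. Lemma 3 then gives $N_t(\sigma)\ge\mu\tau/2$ for all $t>\tau$ and $\sigma\le C$.

Fix $\sigma\le C$, omit it from the notation, and let $h=\mathbb P(x_1=\sigma\mid x_1\ge\sigma)$. Each price is independent of the past and of the current bid. So, given the past and given that an auction increases $N_t$, it increases $D_t$ with probability $h$. By the first of Hoeffding's facts,
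$$\exp\big(\lambda(D_t-hN_t)-\lambda^2N_t/8\big)$$
is a supermartingale starting at $1$. Markov's inequality with $\lambda=\pm4\eta$ yields
$$\mathbb P\big(|h_t-h|\ge\eta,\ N_t\ge\mu\tau/2\big)\le2e^{-\mu\eta^2\tau}.$$

Take a union bound over $t$ and $\sigma$. Formula (2) with the true values $h$ gives $p(\sigma)$, and it has at most $C$ factors, all in $[0,1]$. Hence $|\tilde p_t(\sigma)-p(\sigma)|\le C\eta$. Finally, $\delta u(\sigma)\le1/B\le\eta$. ∎

### 5.2 The Bids of GPL and LuekerLearn

Let $M=\{\tau+1,\dots,T-\tau\}$ be the set of middle auctions. Define the *surplus*
$$U_t(i)=B_t-n_t\,m(i),$$
which is the budget minus the expected cost of bidding $i$ until the end. Both rules lose at price $i$ only when this surplus is clearly negative, and pay more than $i$ only when it is clearly positive.

**Lemma 5.** *Suppose that (5) holds, and let $t\in M$ and $i\in\mathcal S$. For both algorithms:*

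*(a) if $U_t(i)\ge-\eta n_t$, then $b_t\ge i$;*

*(b) if $U_t(i)\le\eta n_t$, then $b_t<j$ for every $j\in\mathcal S$ with $j>i$.*

*Proof.* Put $n=T-t\ge\tau$. The probabilities below concern only the auxiliary prices of Lemma 1, with $\hat p_t$ and $B_t$ held fixed.

(a) Since $m(i)\ge\mu$, we have $B_t\ge\tau(\mu-\eta)>C$. By (5),
$$\hat m_t(i)\le m(i)-\mu\delta+O(\eta)\le B_t/n_t-\mu\delta/2.$$
This settles LuekerLearn. It also gives
$$\mathbb ES_0(i)\le B_t-\mu\delta n_t/2\le B_t-i-\eta n.$$
So $\mathbb P(S_0(i)\ge B_t-i)$ is negligible, and Lemma 1(a) settles GPL.

(b) Write $a=\hat m_t(j-1)$. By (5), $\hat p_t(j)\ge\mu/2$. Using also $m(i)\le m(j-1)$ and $j\ge2$, we get
$$B_t/n_t\le a+O(\delta),\qquad \hat m_t(j)\ge a+\mu,\qquad a\le(j-1)(1-\hat p_t(j))\le j-1-\mu/2.$$
The first two inequalities settle LuekerLearn.

For GPL, take $k=\lceil n/\ln^2T\rceil$ in Lemma 1(b). Since $\delta n=o(k)$ and $k=o(n)$,
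$$k(j-1)+\mathbb ES_k(j-1)\ge(n-1)a+\mu k/2\ge B_t+\eta n,$$
$$\mathbb ES_k(j)\ge(n-1-k)(a+\mu)\ge B_t+\mu n/2.$$
By (4), $\alpha$ is negligible and $\beta\le e^{-\mu^2n/(2C^2)}$. On the other hand, $\gamma^{k+1}/2=e^{-O(n/\ln T)}$. Both conditions of Lemma 1(b) therefore hold. ∎

### 5.3 Proof of Theorem 2

By Lemma 4, inequality (4) and a union bound, with probability at least $1-1/T$ we have both (5) and
$$\Big|\sum_{s<r<t}\big(x_rI\{x_r\le i\}-m(i)\big)\Big|\le\frac{\eta n_s}2\qquad\text{for all } i\in\mathcal S,\ s\in M,\ s<t\le T.$$
Fix such an outcome. The rest of the argument is deterministic.

Each auction changes $U(i)$ by $m(i)$ minus the payment, which is at most $C$ in absolute value. So if, strictly between $s\in M$ and $t$, the agent wins exactly the auctions with price at most $i$, then
$$|U_t(i)-U_s(i)|\le C+\eta n_s/2\le\eta n_s. \tag{6}$$
If she wins further auctions as well, we still have $U_t(i)\le U_s(i)+\eta n_s$.

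*The agent wins the cheapest auctions of $M$.* Suppose that one auction in $M$ is lost at a price $i$ and another is won at a price $j>i$. Among all such pairs, choose one that is closest in time, and call its times $s<t$. Either of the two may be the lost one.

Between them, no auction is lost at a price at most $i$, and none is won at a price above $i$, since either would give a closer pair. Hence (6) applies. By Lemma 5, however, $U_s(i)$ and $U_t(i)$ have opposite signs and $|U_s(i)|>\eta n_s$. This is a contradiction.

*The agent spends almost all her budget in $M$, unless she wins all of $M$.* In the latter case $\mathrm{OPT}-W\le2\tau$ and we are done. Otherwise, let $s$ be her last loss in $M$, and put $i=x_s$ and $t=T-\tau+1$. She wins every auction between $s$ and $t$, so Lemma 5(a) gives
$$U_t(i)\le U_s(i)+\eta n_s<0.$$
Thus $B_t<\tau m(i)\le C\tau$. As $B_{\tau+1}\ge B-C\tau$, she spends at least $B-2C\tau$ in $M$.

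Her wins in $M$ are therefore the cheapest auctions of $M$ and cost at least $B-2C\tau$. Every further auction costs at least $1$, so any affordable subset of $M$ has at most $W+2C\tau$ elements. Only $2\tau$ auctions lie outside $M$, which gives
$$\mathrm{OPT}\le W+2C\tau+2\tau\le W+4C\tau.\qquad∎$$

Note that a high-probability bound against the number $G^*$ follows as well. Changing one price changes $\mathrm{OPT}$ by at most $1$, so McDiarmid's bounded differences inequality gives $\mathbb P(\mathrm{OPT}\le\mathbb E\,\mathrm{OPT}-d)\le e^{-2d^2/T}$. Since $G^*\le\mathbb E\,\mathrm{OPT}$, with probability at least $1-\varepsilon-1/T$ we have
$$G^*-W\le\Big(K+\sqrt{\tfrac12\ln(1/\varepsilon)}\Big)\sqrt T.$$

## 6 A Counterexample for the Unmodified Estimator

Zeng's limit theorem [14, Theorem 3.2] assumes i.i.d. observations whose censoring level reaches the end of the range with probability bounded away from zero. Adaptive bids need not behave in this way.

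The next result covers every estimator that averages weighted versions of (2) with strictly positive weights. This includes the Kaplan–Meier estimator. It also includes Zeng's estimator with any covariates and any positive kernel, such as the Gaussian kernel used in [14]. We make no claim about choices that give some observations zero weight.

**Proposition 6.** *Let $p(1)=p(2)=1/4$ and $p(3)=1/2$, let $T$ be a multiple of $4$, and let $B=3T/4$. Run GPL, with any tie-breaking rule, or LuekerLearn, with $\hat p_1=u$ and such an estimator from the second auction on. Then $W\le G^*-T/48+o(T)$ with probability at least $1/12-o(1)$, and $R\ge T/576-o(T)$.*

*Proof.* Let $\theta$ be the first auction with $b_\theta\ge2$ and $x_\theta\ge2$, with $\theta=\infty$ if there is none. Let $H$ be the event that $x_1=1$ and that either $\theta=\infty$ or $x_\theta=2$. Given $x_1=1$ and any finite value of $\theta$, the price $x_\theta$ equals $2$ with probability $1/3$. Hence $\mathbb P(H)\ge1/12$. For large $T$ the first auction is won, by Lemma 3 with $t=1$.

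We claim that, on $H$, $b_t\le1$ whenever $\theta<t\le T/4$. Suppose that this holds for all auctions between $\theta$ and $t$. Then $\theta$ is the only auction counted in $N_t(2)$, and it was won at price $2$, while the first auction was won at price $1$. For any positive weights this gives $0<h_t(1)<1$ and $h_t(2)=1$. So $\hat p_t$ has support exactly $\{1,2\}$. Moreover, $B_t\le3T/4\le n:=T-t$, and we may assume $B_t\ge2$.

For GPL, an optimal buyer with budget $B_t-2$ must decline at least two of the $n$ prices. A buyer with budget $B_t$ can copy her and also buy the first declined price. If all prices equal $1$, she can buy the second one too. Hence $\Delta_n(B_t,2)\le-\hat p_t(1)^n<0$, and (1) gives $b_t\le1$. For LuekerLearn, $\hat m_t(2)>1>B_t/n_t$ gives the same conclusion. This proves the claim.

On $H$, the agent therefore wins at most one auction at price $2$ among the first $T/4$. Let $W_\sigma$ count her wins at price $\sigma$. The budget constraint $W_1+2W_2+3W_3\le B$ gives
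$$3W\le B+2W_1+W_2.$$
With probability $1-o(1)$, each of the prices $1$ and $2$ occurs $T/4+o(T)$ times, and the price $2$ occurs $T/16+o(T)$ times in the first quarter. In that case
$$W\le\frac T2-\frac T{48}\,I\{H\}+o(T).$$
Finally, bidding $\min\{2,B_t\}$ throughout wins $T/2-o(T)$ auctions in expectation, because $B=Tm(2)$. Thus $G^*\ge T/2-o(T)$, and both statements follow. ∎

On $H$, the price $3$ is never observed in the first $T/4$ auctions. During that time the estimated distribution function has no jump at $3$, although $p(3)=1/2$. So the convergence stated in [12, Theorem 3] also fails for these estimators.

## 7 Conclusions

We revisited the $O(\sqrt T)$ regret bounds stated in [12] for GPL and LuekerLearn. With Zeng's estimator and a positive kernel, both algorithms can have linear regret. Once the product-limit estimate is mixed with the uniform initial estimate as in (3), both attain the stated bound for every budget, even against the optimum in hindsight. The proof needs no empirical process theory and no earlier knapsack result. A rough estimate already forces both rules to spend nearly the whole budget on the cheapest auctions.
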